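# Gaussian approximation and simultaneous bootstrap inference for the whole Bernstein-smoothed lower-tail Spearman's rho curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Ouimet and Susam proved a functional central limit theorem for the Bernstein-smoothed estimator of the lower-tail Spearman's rho curve. It requires a smooth copula, an integrated bias condition, a deterministic degree $m$, and thresholds $p$ bounded away from zero. We remove all four restrictions and give a finite-sample rate. For every bivariate copula, the $\sqrt n$-scaled estimation error can be coupled with its Gaussian limit to within an absolute constant times $p^{-1}(\sqrt n/m+\log^{3/2}n/\sqrt n)$, simultaneously for all $p\in(0,1]$ and all $m$. The rate cannot be improved apart from the logarithm. A similar coupling holds for the smoothed beta bootstrap. It yields confidence bands on $(0,1]$ that are asymptotically valid uniformly over all copulas. We also determine when smoothing invalidates the centered limit. Under a regular form of lower-tail dependence, the degree $m=\lfloor n^{2/3}\rfloor$ does so once $p$ falls to the order $n^{-1/3}$.

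## 1. Introduction

The strength of association between two risks may change as one moves into their joint tail. The lower-tail Spearman's rho of Schmid and Schmidt [23] records this change by integrating the copula over $[0,p]^2$. It gives a curve $p\mapsto\rho(p)$ whose value at $p=1$ is the usual Spearman correlation $\rho_S$ and whose behavior near zero reflects tail dependence.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample with continuous margins $F,G$ and copula $C$. With $F_n,G_n$ the empirical margins, put $\widehat U_i=F_n(X_i)$, $\widehat V_i=G_n(Y_i)$, and
$$C_n(u,v)=\frac1n\sum_{i=1}^n\mathbf 1\{\widehat U_i\le u,\ \widehat V_i\le v\}.$$
Lyu, Ouimet and Susam [17] estimate $\rho(p)$ from the degree-$m$ Bernstein smoothing of $C_n$ [22]. Their Theorem 2.3 gives a Gaussian limit on a fixed interval $[p_0,1]$ when $\sqrt n/m\to0$. It assumes Segers' condition [24] on the partial derivatives of $C$ and an $O(1/m)$ bound on the integrated Bernstein bias, which they verify for copulas with a Lipschitz gradient. They list adaptive degrees, simultaneous bands and the regime $p\downarrow0$ as open problems.

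Several earlier results weaken the smoothness required of $C$ for unsmoothed statistics. Asymptotic normality of a single bivariate rank statistic is classical [21]. Bücher, Segers and Volgushev [3] handle integral functionals when the partial derivatives are continuous almost everywhere. Radulović, Wegkamp and Zhao [19] allow every copula, but need scores with equicontinuous derivatives, whereas the scores here have a kink. In the tail, integrated estimators have limits without differentiability, under tail convergence assumptions [9, 16]. Recent work gives linearizations of empirical tail dependence functions [2] and limit theory for checkerboard tail copulas [7]. To our knowledge, no earlier approximation is uniform over copulas, thresholds and smoothing degrees.

The main contribution of this paper is such an approximation, for both the estimator and its bootstrap version. It cannot be read off from the empirical copula process, which need not converge in the supremum norm for nonsmooth $C$ [10]. Instead we linearize the curve directly and apply the dyadic construction of Komlós, Major and Tusnády [15], in the Haar form of Koltchinskii [14] and Rio [20].

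Cattaneo and Yu [4] showed that this construction gives a nearly $n^{-1/2}$ rate for bivariate Lipschitz classes under regularity conditions on a density. A copula need not have a density, and our Lipschitz constants grow like $1/p$. We deal with both difficulties by ordering the observations along a Hilbert curve in logarithmic coordinates. Stratification along a Hilbert curve is itself a known device in numerical integration [12].

Section 2 presents the Gaussian approximation, Section 3 the bootstrap bands, and Section 4 the sharpness of the degree conditions. Section 5 concludes. All proofs are in Appendix A.

## 2. Estimation of the lower-tail Spearman's rho curve

Let $(U,V)\sim C$. For $p\in(0,1]$, put $h_p(u)=(1-u/p)_+$ and
$$\theta(p)=\frac1{p^2}\int_{[0,p]^2}C=\mathsf E\{h_p(U)h_p(V)\},\qquad d(p)=\frac p3-\frac{p^2}4\in\Big[\frac p{12},\frac p3\Big].$$
The lower-tail Spearman's rho is $\rho(p)=\{\theta(p)-p^2/4\}/d(p)$. Throughout, $n\ge3$, and $K$ denotes an absolute constant that may change from line to line.

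### 2.1. The Bernstein-smoothed estimator

Define $B_m(f)(u,v)=\mathsf E f(N/m,N'/m)$, where $N\sim\mathrm{Bin}(m,u)$ and $N'\sim\mathrm{Bin}(m,v)$ are independent. The estimator of [17] is
$$\widehat\rho_{m,n}(p)=\frac{\widehat\theta_{m,n}(p)-p^2/4}{d(p)},\qquad \widehat\theta_{m,n}(p)=\frac1{p^2}\int_{[0,p]^2}B_m(C_n).$$
We let $m=\infty$ mean no smoothing and write $\widehat\theta_n=\widehat\theta_{\infty,n}$. The first result shows that the bias assumption of [17] always holds.

**Proposition 2.1 (Integrated bias).** *For every copula $C$, every $m\ge1$ and every $p\in(0,1]$,*
$$\Big|\int_{[0,p]^2}\{B_m(C)-C\}\Big|\le\frac{p^2}m .$$
*For every sample without ties, $|\widehat\theta_{m,n}(p)-\widehat\theta_n(p)|\le 1/m+2/n$.*

### 2.2. Asymptotic properties

Set $\mathbb Z_{m,n}(p)=\sqrt n\{\widehat\rho_{m,n}(p)-\rho(p)\}$. To describe the limit without derivatives, define
$$A_p(u)=\mathsf E[\mathbf 1\{u\le U\le p\}h_p(V)],\qquad \widetilde A_p(v)=\mathsf E[h_p(U)\mathbf 1\{v\le V\le p\}],$$
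$$\phi_p(u,v)=h_p(u)h_p(v)-\{A_p(u)+\widetilde A_p(v)\}/p,\qquad \sigma^2(p)=\mathsf{Var}\,\phi_p(U,V).$$
Let $\mathbb W$ be the continuous centered Gaussian process with covariance $\mathsf{Cov}\{\phi_p(U,V),\phi_q(U,V)\}$, and put $\mathbb Z(p)=\mathbb W(p)/d(p)$. For $u\le p$,
$$pA_p(u)=\int_0^p\{C(p,t)-C(u,t)\}\,dt=\int_0^p\!\!\int_u^p\dot C_1(s,t)\,ds\,dt, \tag{2.1}$$
where $\dot C_1$ is the almost everywhere partial derivative. Hence $\mathbb Z$ is the limit process of [17] whenever the assumptions of that paper hold.

**Theorem 2.2 (Gaussian approximation of the curve).** *For every copula $C$ and every $n$, the sample and a version of $\mathbb Z$ can be constructed on one probability space so that, with probability at least $1-Kn^{-2}$,*
$$|\mathbb Z_{m,n}(p)-\mathbb Z(p)|\le\frac1{d(p)}\Big(\frac{\sqrt n}m+\frac{K\log^{3/2}n}{\sqrt n}\Big)\quad\text{for all }p\in(0,1],\ m\in\mathbb N\cup\{\infty\}. \tag{2.2}$$

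Since one event serves all degrees, the degree may be selected from the data by any rule.

**Corollary 2.3 (Weak convergence on $(0,1]$).** *Let $C$ be any copula and let $\eta\in(1/2,1]$. If the possibly random degrees $m=m_n$ satisfy $\sqrt n/m^\eta\to0$ in probability, then*
$$p^\eta\,\mathbb Z_{m,n}(p)\rightsquigarrow p^\eta\,\mathbb Z(p)\qquad\text{in }\ell^\infty((0,1]).$$
*If $\liminf_{p\downarrow0}\rho(p)>0$ and the degrees are deterministic, the condition $\sqrt n/m^\eta\to0$ is also necessary.*

Taking $\eta=1$ and restricting to $[p_0,1]$ gives Theorem 2.3 of [17] without either of its assumptions on $C$. At a single threshold, no logarithmic loss is needed.

**Corollary 2.4 (Moving thresholds).** *Let $C$, $p$ and $m$ be deterministic sequences indexed by $n$. If $n\sigma^2(p)\to\infty$ and $m\sigma(p)/\sqrt n\to\infty$, then $d(p)\mathbb Z_{m,n}(p)/\sigma(p)\rightsquigarrow N(0,1)$.*

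Thus $n\sigma^2(p)$ acts as an effective sample size, whatever the type of tail dependence. Under independence $\sigma(p)=d(p)$, and the first condition becomes $np^2\to\infty$.

## 3. Confidence bands via the smoothed beta bootstrap

The empirical beta copula $C_n^\beta=B_n(C_n)$ is a copula [25]. To sample from it, choose $\iota$ uniformly from $\{1,\dots,n\}$ and then draw independently
$$U^\#\sim\mathrm{Beta}(n\widehat U_\iota,\,n+1-n\widehat U_\iota),\qquad V^\#\sim\mathrm{Beta}(n\widehat V_\iota,\,n+1-n\widehat V_\iota).$$
As in [13, 17], compute $\widehat\rho^\#_{m,n}$ from the ranks of $n$ independent draws, and put $\mathbb Z^\#_{m,n}=\sqrt n(\widehat\rho^\#_{m,n}-\widehat\rho_{m,n})$. Write $\mathsf P^\#$ for probability given the data. Let $\widehat\sigma(p)$ be $\sigma(p)$ evaluated at the copula $C_n^\beta$.

**Theorem 3.1 (Bootstrap approximation).** *For every copula $C$ and every $n$, the following two statements hold for a set of rank configurations of probability at least $1-Kn^{-2}$.*

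(i) *$\sup_{p\in(0,1]}|\widehat\sigma(p)-\sigma(p)|\le K\log^{3/2}n/\sqrt n$.*

(ii) *The bootstrap sample can be coupled with a process $\mathbb Z'$ having the law of $\mathbb Z$ so that, with $\mathsf P^\#$-probability at least $1-Kn^{-2}$,*
$$|\mathbb Z^\#_{m,n}(p)-\mathbb Z'(p)|\le\frac1{d(p)}\Big(\frac{2\sqrt n}m+\frac{K\log^2n}{\sqrt n}\Big)\quad\text{for all }p\in(0,1],\ m\in\mathbb N\cup\{\infty\}.$$

In particular, the bootstrap theorem of [17] holds for every copula. To obtain bands, we combine coupling with anti-concentration, following the approach of [5]. Fix $\alpha\in(0,1)$ and a floor $\ell>0$, and put
$$\widehat s(p)=\max\{\widehat\sigma(p),\ell/\sqrt n\}/d(p).$$
Let $c^\#$ be the conditional $(1-\alpha)$-quantile of $\sup_p|\mathbb Z^\#_{m,n}(p)|/\widehat s(p)$, and let $z$ be the standard normal $(1-\alpha/2)$-quantile. The band is
$$\widehat\rho_{m,n}(p)\pm\max(c^\#,z)\,\widehat s(p)/\sqrt n,\qquad p\in(0,1]. \tag{3.1}$$

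**Corollary 3.2 (Simultaneous coverage).** *Put $\varepsilon_n=\ell^{-1}(n/m+\log^2n)\log n+n^{-2}$. For every copula, the band (3.1) contains the whole curve $\rho$ with probability at least $1-\alpha-K_\alpha\varepsilon_n$. If $\sqrt n\max_p\sigma(p)\ge\ell$, this probability is also at most $1-\alpha+K_\alpha\varepsilon_n$. The constant $K_\alpha$ depends only on $\alpha$.*

One may take $\ell=\log^4n$ when $m\ge n$, and $\ell=n^{1/3}\log^2n$ when $m=\lfloor n^{2/3}\rfloor$. In both cases the band is asymptotically valid uniformly over all copulas. Its coverage tends to exactly $1-\alpha$ for each copula with $\sigma\not\equiv0$.

## 4. Sensitivity to the Bernstein degree

We now identify the effect of the first term in (2.2). The following condition is used only in part (ii) of the next theorem.

**Assumption 1.** For some versions of the conditional laws, as $t\downarrow0$, the law of $V/t$ given $U=t$ and the law of $U/t$ given $V=t$ converge weakly on $[0,\infty]$. Denote random variables with these limit laws by $\zeta_1$ and $\zeta_2$.

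Under this assumption, put
$$b=\tfrac14\,\mathsf E\min(\zeta_1,1/\zeta_1)+\tfrac14\,\mathsf E\min(\zeta_2,1/\zeta_2).$$

**Theorem 4.1 (Sharp degree conditions).** *Let $C$ be fixed and let $m=m_n$ be deterministic.*

(i) *Suppose that $m\to\infty$ and $\sqrt n/m\to c\in[0,\infty]$. If $c<\infty$, then $\mathbb Z_{m,n}(1)\rightsquigarrow\mathbb Z(1)-2c\rho_S$. If $c=\infty$ and $\rho_S\ne0$, then $|\mathbb Z_{m,n}(1)|\to\infty$ in probability.*

(ii) *Under Assumption 1, the limits $\tau^2=\lim_{p\downarrow0}p\,\mathsf{Var}\,\mathbb Z(p)$ and $\lambda=\lim_{p\downarrow0}C(p,p)/p$ exist and are finite, and $\lambda>0$ implies $b>0$. Suppose that $p=p_n\to0$, $np\to\infty$, $mp\to\infty$ and $\sqrt{n/p}\,/m\to c\in[0,\infty]$. If $c<\infty$, then*
$$\sqrt{np}\,\{\widehat\rho_{m,n}(p)-\rho(p)\}\rightsquigarrow N(-3bc,\tau^2).$$
*If $c=\infty$ and $\lambda>0$, the left side tends to $-\infty$ in probability.*

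By part (i), the condition $\sqrt n/m\to0$ of [17] is necessary among diverging degrees for every copula with $\rho_S\neq0$. In the setting of part (ii) with $\lambda>0$, the centered limit holds if and only if $m^2p/n\to\infty$. For $m=\lfloor n^{2/3}\rfloor$, this means $n^{1/3}p\to\infty$.

The Clayton copula with parameter $\vartheta>0$ is an example. It satisfies $\dot C_1(t,ty)\to(1+y^{-\vartheta})^{-1-1/\vartheta}$, so Assumption 1 holds, and $\lambda=2^{-1/\vartheta}$. At $n=200$ one has $n^{-1/3}\approx0.17$. This is consistent with the zero coverage reported for a Clayton copula at $p=0.05$ and $p=0.10$ in [17, Section 4.3].

The copula $M(u,v)=\min(u,v)$ shows that (2.2) is sharp. Here $\phi_p(u,u)=0$, so $\mathbb Z\equiv0$, and $b=1/2$. By (A.10) below, the coefficient of $\sqrt n/m$ in (2.2) cannot be reduced below $1/2$. Moreover $\widehat\rho_{n,n}(1)=1-2/(n+1)$ and $\widehat\rho_{\infty,n}(1)=1-6/n+2/n^2$, so the order $n^{-1/2}$ cannot be improved either.

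## 5. Summary and outlook

The Bernstein-smoothed lower-tail Spearman's rho curve and its beta bootstrap admit Gaussian approximations that are uniform over all copulas, thresholds and degrees. These give limit theory for data-driven degrees, simultaneous bands on $(0,1]$, and sharp degree conditions in the tail.

We have not determined whether the logarithmic factors are necessary. The absolute constants have not been evaluated, and the choice of the floor $\ell$ in small samples would require a numerical study.

## Appendix A. Proof of the main results

Write $L=\log n$, $Z_i=(U_i,V_i)=(F(X_i),G(Y_i))$, $\mathcal P_n=\{1/n,2/n,\dots,1\}$ and $\bar p=\lceil np\rceil/n$. The abbreviation w.h.p. means "with probability at least $1-Kn^{-2}$". Put
$$g_p(u)=\mathsf E\{h_p(V)\mid U=u\}\in[0,1],\qquad S_n(p)=\sum_{i=1}^n\{\phi_p(Z_i)-\mathsf E\phi_p(Z_i)\}.$$
By definition,
$$\mathbb Z_{m,n}(p)=\sqrt n\{\widehat\theta_{m,n}(p)-\theta(p)\}/d(p). \tag{A.1}$$
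If $N$ is binomial or Poisson, then
$$\mathsf P\{\pm(\sqrt N-\sqrt{\mathsf EN})\ge t\}\le e^{-t^2},\qquad t\ge0. \tag{A.2}$$
This is Chernoff's bound combined with $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$; see [18] for the binomial case.

### A.1. The smoothing bias

**Proof of Proposition 2.1.** For $x\in(0,1]$, let $k=\lceil mx\rceil$ and $\beta_k\sim\mathrm{Beta}(k,m+1-k)$. Define the nonincreasing function
$$h_{m,p}(x)=\frac1p\int_0^p\mathsf P\{\mathrm{Bin}(m,u)\ge mx\}\,du=\mathsf Eh_p(\beta_k)\in[0,1].$$
By Fubini's theorem,
$$\frac1{p^2}\int_{[0,p]^2}B_m(C)=\mathsf E\{h_{m,p}(U)h_{m,p}(V)\},\qquad \widehat\theta_{m,n}(p)=\frac1n\sum_ih_{m,p}(\widehat U_i)h_{m,p}(\widehat V_i),$$
and $\int_0^1h_{m,p}=p/2=\int_0^1h_p$.

Let $e=h_{m,p}-h_p$. Jensen's inequality gives $h_{m,p}(x)\ge h_p\{k/(m+1)\}\ge h_p(k/m)$, so $e_-(x)\le p^{-1}\{\min(p,k/m)-x\}_+$. The multiples of $1/m$ cut $[0,p]$ into pieces of lengths $\delta_j\le1/m$. Therefore
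$$\int_0^1e_+=\int_0^1e_-\le\frac1{2p}\sum_j\delta_j^2\le\frac1{2m}. \tag{A.3}$$
The bias divided by $p^2$ equals $\mathsf E\{e(U)h_{m,p}(V)\}+\mathsf E\{h_p(U)e(V)\}$. Each term lies between $-\int e_-$ and $\int e_+$, which proves the first claim.

For the second claim, apply the first to the checkerboard copula $\check C_n$ that interpolates $C_n$ bilinearly on the rank grid. Both $\check C_n-C_n$ and its image under $B_m$ take values in $[0,2/n]$. ∎

Monotonicity gives $n^{-1}\sum_ih_{m,p}(i/n)\le p/2$, and $\mathsf P\{\mathrm{Bin}(m,u)\ge1\}\le mu$ gives $h_{m,p}\le mp/2$. Hence
$$0\le\widehat\theta_{m,n}(p)\le\min(p/2,\ mp^2/4). \tag{A.4}$$

### A.2. Linearization

**Lemma A.1.** *The following statements hold for every copula.*

(a) *$|\phi_p(u,v)|\le\mathbf 1\{\min(u,v)\le p\}$, and*
$$|\phi_p(u,v)-\phi_p(u',v')|\le|h_p(u)-h_p(u')|+|h_p(v)-h_p(v')|.$$

(b) *The functions $\theta$ and $\widehat\theta_n$ are 2-Lipschitz, and $\|\mathbb W(q)-\mathbb W(p)\|_2\le K|\sqrt q-\sqrt p|$.*

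(c) *$\mathbb W$ has a continuous version. Almost surely, $\mathbb W(p)=o(p^\kappa)$ as $p\downarrow0$ for each $\kappa<1/2$. W.h.p., $\sup_p\sqrt n|\mathbb W(p)-\mathbb W(\bar p)|\le K\sqrt L$.*

**Proof.** (a) The functions $A_p$ and $\widetilde A_p$ take values in $[0,p/2]$ and vanish beyond $p$. For almost every $u$, we have $\partial_u\phi_p=h_p'(u)\{h_p(v)-g_p(u)\}$, and the factor in braces lies in $[-1,1]$. The other coordinate is symmetric.

(b) Let $p\le q$ and $\delta=(q-p)/q$. Then $0\le h_q-h_p\le\delta$, so $h_q(u)h_q(v)-h_p(u)h_p(v)$ lies between $0$ and $2\delta\mathbf 1\{u\le q\}$. This gives both Lipschitz bounds. Also $0\le A_q-A_p\le2q\delta$, so $|A_q/q-A_p/p|\le3\delta$. Thus $|\phi_q-\phi_p|\le8\delta\mathbf 1\{\min(u,v)\le q\}$. The $L^2$ norm of this bound is at most $8\delta\sqrt{2q}\le K(\sqrt q-\sqrt p)$.

(c) With $\mathbb W(0)=0$, the map $t\mapsto\mathbb W(t^2)$ is Lipschitz into $L^2$. Dudley's bound and the Borell–TIS inequality give a continuous version such that, for $0\le p<q$ and $x\ge1$,
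$$\mathsf P\Big\{\sup_{p\le r\le q}|\mathbb W(r)-\mathbb W(q)|>K(\sqrt q-\sqrt p)\sqrt x\Big\}\le2e^{-x}.$$
For the almost sure claim, apply this to $[0,2^{-j}]$ with $x=j$ and use the Borel–Cantelli lemma. For the last claim, apply it to the $n$ grid cells with $x=3L$. ∎

**Lemma A.2.** *For every copula, every $p\in(0,1]$ and every $x\ge1$,*
$$\mathsf P\big[\,|n\{\widehat\theta_n(p)-\theta(p)\}-S_n(p)|>Kx\,\big]\le Ke^{-x}.$$

**Proof.** The absolute value is at most $3np+\#\{i:\min(U_i,V_i)\le p\}$. Bernstein's inequality therefore settles the case $x>np$. Assume from now on that $x\le np$.

Put $a_n(u)=n^{-1}\sum_i\mathbf 1\{U_i\le u\}-u$. With probability at least $1-Ke^{-x}$,
$$\sup_{u\le p}|a_n(u)|\le\delta:=K\sqrt{px/n},$$
and the same bound holds for the second margin. For $p\le1/2$, this follows from Doob's inequality for the martingale $a_n(u)/(1-u)$ and Bernstein's moment generating function bound. For $p>1/2$, it follows from the Dvoretzky–Kiefer–Wolfowitz inequality. We work on this event and note that $\delta\le Kp$.

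Let $\Delta_i=h_p(\widehat U_i)-h_p(U_i)$. If $U_i\le p$, then $|\widehat U_i-U_i|\le\delta$. If $U_i>p$, then $\widehat U_i\ge p-\delta$. In either case,
$$|\Delta_i|\le\delta/p. \tag{A.5}$$
At most $Knp$ of the $\Delta_i$ are nonzero. Moreover, $\Delta_i=-p^{-1}a_n(U_i)\mathbf 1\{U_i\le p\}$ unless exactly one of $U_i,\widehat U_i$ is at most $p$. The sets $\{i:U_i\le p\}$ and $\{i:\widehat U_i\le p\}$ are nested, so there are at most $n\delta+1$ such exceptions. Expanding the product $h_p(\widehat U_i)h_p(\widehat V_i)$ gives
$$n\widehat\theta_n(p)=\sum_ih_p(U_i)h_p(V_i)-R-\widetilde R+O\Big\{np\frac{\delta^2}{p^2}+(n\delta+1)\frac\delta p\Big\}. \tag{A.6}$$
Here $R=p^{-1}\sum_ia_n(U_i)\mathbf 1\{U_i\le p\}h_p(V_i)$, and $\widetilde R$ is its analogue for the second margin. The error term is at most $Kx$.

For $z=(u,v)$ and $z'=(u',v')$, define
$$k(z,z')=\mathbf 1\{u\le p\}h_p(v)(\mathbf 1\{u'\le u\}-u)-\{A_p(u')-\mathsf EA_p(U)\}.$$
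This kernel has mean zero in each argument, and
$$R=\frac1p\sum_j\{A_p(U_j)-\mathsf EA_p(U)\}+\frac1{np}\sum_{i,j}k(Z_i,Z_j).$$
We have $|k(z,z')|\le w(u)w(u')$, where $w(u)=\mathbf 1\{u\le p\}+p\le2$ and $\mathsf Ew(U)^2\le4p$. On our event, the diagonal terms sum to at most $Knp$ in absolute value.

For the other terms we use the Giné–Latała–Zinn inequality [11, Theorem 3.3], together with decoupling [8]. For a bounded symmetric kernel $k_0$ with mean zero in each argument, it gives, with probability at least $1-Ke^{-x}$,
$$\Big|\sum_{i\ne j}k_0(Z_i,Z_j)\Big|\le K\Big[n\|k_0\|_2\,x+\big\{n\sup_z\mathsf Ek_0(z,Z_1)^2\big\}^{1/2}x^{3/2}+\|k_0\|_\infty x^2\Big].$$
For the symmetrization of $k$, the right side is at most $K(npx+\sqrt{np}\,x^{3/2}+x^2)\le Knpx$. The same argument applies to $\widetilde R$. Substitution in (A.6) proves the lemma. ∎

### A.3. The Gaussian coupling

Let $\mathcal D_j$ be the partition of $[0,1)$ into $2^j$ dyadic intervals. Put $J=\lceil\log_2n\rceil$ and $\mathcal D=\bigcup_{0\le j<J}\mathcal D_j$. The two halves of $I\in\mathcal D$ are denoted by $I'$ and $I''$.

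**Lemma A.3.** *There is a uniform random variable $T$, defined jointly with $(U,V)\sim C$, with the following property. If $\omega_p(I)$ is the essential supremum minus the essential infimum of $\phi_p(U,V)$ on $\{T\in I\}$, then*
$$\sum_{I\in\mathcal D_j}\omega_p(I)^2\le KL\qquad\text{for all }p\in\mathcal P_n,\ 0\le j\le J.$$

**Proof.** The Hilbert curve maps $[0,1]$ onto $[0,1]^2$, preserves Lebesgue measure, and is Hölder continuous of order $1/2$; see [12]. Put $a=2L$. Rescaling gives a measure-preserving surjection $\gamma=(\gamma_1,\gamma_2):[0,a^2]\to[0,a]^2$ with $|\gamma(s)-\gamma(t)|\le K|s-t|^{1/2}$.

Let $S$ be the smallest preimage under $\gamma$ of the point $(\min(-\log U,a),\min(-\log V,a))$. Let $Q$ be the quantile function of $S$, with $Q(0)=0$. Take $T$ to be the randomized probability integral transform of $S$, so that $S=Q(T)$ almost surely. For $I=[t,t')$, the event $T\in I$ forces $S\in E_I:=[Q(t),Q(t')]$. At each level, the intervals $E_I$ have disjoint interiors.

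Put $\psi(y)=h_p(e^{-y})$ and $w(y)=e^{-|y+\log p|}$, so that $|\psi'|\le w$ almost everywhere. We claim that, for every compact interval $E\subset[0,a^2]$ and $r=1,2$,
$$\operatorname{osc}(\psi\circ\gamma_r,E)^2\le K\int_Ew\{\gamma_r(t)\}^2\,dt. \tag{A.7}$$
To see this, let $w_E=\max_Ew\circ\gamma_r$. The set $\gamma_r(E)$ is an interval of length at most $K|E|^{1/2}$. The integral of $w$ over any interval is at most twice its maximum there. So the oscillation is at most $Kw_E\min(|E|,1)^{1/2}$.

On the other hand, $E$ has a subinterval of length $\min(|E|,1)$ containing a maximizer of $w\circ\gamma_r$. Since $\log w$ is 1-Lipschitz, $w\circ\gamma_r\ge e^{-K}w_E$ on that subinterval. This proves (A.7).

Truncation at $e^{-a}=n^{-2}$ changes $h_p(U)$ and $h_p(V)$ by at most $1/n$. Lemma A.1(a) therefore gives $\omega_p(I)\le\sum_r\operatorname{osc}(\psi\circ\gamma_r,E_I)+4/n$. By (A.7) and measure preservation,
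$$\sum_{I\in\mathcal D_j}\omega_p(I)^2\le K\int_{[0,a]^2}\{w(y_1)^2+w(y_2)^2\}\,dy+\frac{K2^J}{n^2}\le KL.\qquad∎$$

**Proof of Theorem 2.2.** *Construction.* Let $P$ be the law of $(T,U,V)$ and let $\mathbb G$ be an isonormal Gaussian process on $L^2(P)$. Realize $\mathbb W(p)$ as a continuous version of $\mathbb G(\phi_p-\mathsf E\phi_p)$. The variables
$$\xi_I=|I|^{-1/2}\,\mathbb G\{\mathbf 1_{I'}(T)-\mathbf 1_{I''}(T)\},\qquad I\in\mathcal D,$$
are independent and standard normal.

Start with $N_{[0,1)}=n$. Recursively, let $N_{I'}$ be the quantile transform of $\xi_I$ to $\mathrm{Bin}(N_I,1/2)$, and put $N_{I''}=N_I-N_{I'}$. The counts at each level are multinomial. Given $\mathbb G$, draw $N_I$ independent points from $P(\cdot\mid T\in I)$ for each $I\in\mathcal D_J$, and list all points in uniformly random order. The result is an i.i.d. sample from $P$. Tusnády's lemma [1] states that
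$$\epsilon_I:=N_{I'}-N_{I''}-\sqrt{N_I}\,\xi_I\quad\text{satisfies}\quad|\epsilon_I|\le2+\xi_I^2/4.$$

*Haar expansion.* Fix $p\in\mathcal P_n$. Put $f_I=\mathsf E(\phi_p\mid T\in I)$ and $c_I=(f_{I'}-f_{I''})/2$. Then
$$\phi_p-\mathsf E\phi_p=\sum_{I\in\mathcal D}c_I\{\mathbf 1_{I'}(T)-\mathbf 1_{I''}(T)\}+r, \tag{A.8}$$
where $r=\phi_p-f_I$ on $\{T\in I\}$ for $I\in\mathcal D_J$. We have $|c_I|\le\omega_p(I)/2\le1$, $|r|\le2$ and $\mathsf Er=0$. Lemma A.3 gives
$$\sum_{I\in\mathcal D_j}c_I^2\le KL,\qquad\sum_{I\in\mathcal D}c_I^2\le KL^2,\qquad n\,\mathsf Er^2\le KL.$$
With $\chi_I=\sqrt{N_I}-\sqrt{n|I|}$, expansion (A.8) yields
$$S_n(p)-\sqrt n\,\mathbb W(p)=\sum_{\mathcal D}c_I\epsilon_I+\sum_{\mathcal D}c_I\chi_I\xi_I+\sum_ir(T_i,Z_i)-\sqrt n\,\mathbb G(r).$$

*The four terms.* Each bound in this step fails with probability at most $Kn^{-4}$. The last two terms are at most $KL$ in absolute value, by Bernstein's inequality and the Gaussian tail bound.

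Reveal the $\xi_I$ one at a time, level by level. Then $N_I$ and $\chi_I$ are predictable, and the $\epsilon_I$ are martingale differences. Tusnády's bound gives $\mathsf E(e^{t\epsilon_I}\mid\text{past})\le e^{Kt^2}$ for $|t|\le1$. Hence $\mathsf E\exp(t\sum c_I\epsilon_I)\le e^{Kt^2L^2}$. Markov's inequality with $t=\pm L^{-1/2}$ gives $|\sum c_I\epsilon_I|\le KL^{3/2}$.

For the second term, suppose first that the counts at level $j$ are independent Poisson variables with means $n|I|$. Then (A.2) gives $\mathsf Ee^{\chi_I^2/2}\le3$, and Jensen's inequality gives $\mathsf Ee^{c_I^2\chi_I^2/2}\le3^{c_I^2}$. The multinomial law is obtained by conditioning on a total of $n$, an event of probability at least $1/(e\sqrt n)$. For the actual counts, therefore,
$$\mathsf E\exp\Big(\frac12\sum_{\mathcal D_j}c_I^2\chi_I^2\Big)\le e\sqrt n\,3^{KL}.$$
Markov's inequality and a union bound over the levels give $\Sigma:=\sum_{\mathcal D}c_I^2\chi_I^2\le KL^2$. The variable $\exp(t\sum c_I\chi_I\xi_I-t^2\Sigma/2)$ has mean one. Taking $t=\pm L^{-1/2}$ again gives $|\sum c_I\chi_I\xi_I|\le KL^{3/2}$.

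*Conclusion.* Apply Lemma A.2 with $x=4L$ and take a union bound over $\mathcal P_n$. W.h.p.,
$$|n\{\widehat\theta_n(p)-\theta(p)\}-\sqrt n\,\mathbb W(p)|\le KL^{3/2}$$
for all $p\in\mathcal P_n$. Lemma A.1(b) and (c) extend this to all $p\in(0,1]$. Proposition 2.1 and (A.1) now give (2.2) for all $m$ on the same event. ∎

**Proof of Corollary 2.3.** Put $p_*=\min(1,1/m+L^{3/2}/n)$, so that $\sqrt n\,p_*^\eta\to0$ in probability. On the event of Theorem 2.2,
$$\sup_{p_*<p\le1}p^\eta|\mathbb Z_{m,n}(p)-\mathbb Z(p)|\le K\sqrt n\,p_*^\eta.$$
For $p\le p_*$, (A.1) and (A.4) give $p^\eta|\mathbb Z_{m,n}(p)|\le K\sqrt n\,p_*^\eta$. Lemma A.1(c) gives $\sup_{p\le p_*}p^\eta|\mathbb Z(p)|\to0$ in probability. This proves convergence.

For necessity, choose $\epsilon\in(0,1)$ such that $\rho(p)\ge6\epsilon$ on $(0,\epsilon]$. By (A.4), $\widehat\rho_{m,n}(p)\le3mp$. At $p=\epsilon/m$ we obtain
$$p^\eta|\mathbb Z_{m,n}(p)|\ge3\epsilon^{1+\eta}\sqrt n/m^\eta.$$
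Weak convergence makes the left side bounded in probability, which forces $m\to\infty$. Since the limit process vanishes at $0+$, the left side must then tend to zero in probability. ∎

**Proof of Corollary 2.4.** By Proposition 2.1 and Lemma A.2,
$$n\{\widehat\theta_{m,n}(p)-\theta(p)\}=S_n(p)+O_{\mathsf P}(1+n/m).$$
The summands of $S_n(p)$ are bounded by 2. Divide by $\sqrt n\,\sigma(p)$ and apply Lindeberg's theorem. ∎

### A.4. The bootstrap

**Proof of Theorem 3.1.** A superscript $\beta$ marks objects defined from $C_n^\beta$ in place of $C$. Attach to each $Z_i$ a variable $T_i$ as in Lemma A.3, and write $Z^\#=(U^\#,V^\#)$. The conclusions depend only on the ranks, so it suffices to prove them w.h.p. for this enlarged sample.

*Step 1: influence functions.* Put $\delta=2\sqrt{3L/n}$. By (A.2), the square root of a $\mathrm{Beta}(k,n+1-k)$ variable is within $\delta/2$ of $\sqrt{k/n}$ with probability at least $1-2n^{-3}$. Apply this to the marginal order statistics and to the bootstrap draw. W.h.p., the event
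$$\mathcal E=\big\{|\sqrt{U^\#}-\sqrt{U_\iota}|\le\delta,\ |\sqrt{V^\#}-\sqrt{V_\iota}|\le\delta\big\}$$
has $\mathsf P^\#$-probability at least $1-4n^{-3}$. On $\mathcal E$,
$$|h_p(U^\#)-h_p(U_\iota)|\le\min(1,2\delta/\sqrt p)\,\mathbf 1\{U^\#\le(\sqrt p+\delta)^2\},$$
and likewise for the second coordinate. The margins of $Z^\#$ are uniform, so Lemma A.1(a) gives $\mathsf E^\#\{\phi_p(Z^\#)-\phi_p(Z_\iota)\}^2\le K\delta^2$.

Let $H_n$ be the empirical distribution function of the $Z_i$. Bernstein's inequality on $\mathcal P_n^2$ and monotonicity show that, w.h.p., $|H_n(u,v)-C(u,v)|\le K(\delta\sqrt u+\delta^2)$ everywhere. By the bound on $\mathsf P^\#(\mathcal E)$, the value $C_n^\beta(u,v)$ lies between the two numbers
$$H_n\{(\sqrt u\pm\delta)_+^2,(\sqrt v\pm\delta)_+^2\}\pm4n^{-3}.$$
Since $C$ is Lipschitz, $\sup_{[0,p]^2}|C_n^\beta-C|\le K(\delta\sqrt p+\delta^2)$. Together with (2.1) and $|\phi_p^\beta-\phi_p|\le2$, this gives
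$$|\phi_p^\beta-\phi_p|\le K\delta p^{-1/2}\,\mathbf 1\{\min(u,v)\le p\}.$$
Consequently, w.h.p. and for all $p$,
$$n\,\mathsf E^\#\{\phi_p^\beta(Z^\#)-\phi_p(Z_\iota)\}^2\le KL. \tag{A.9}$$

*Step 2: Haar coefficients.* Let $N_I=\#\{i:T_i\in I\}$. Let $\bar f_I$ be the average of $\phi_p(Z_i)$ over these indices, with $\bar f_I=f_I$ if $N_I=0$. Use (A.2), and Hoeffding's inequality given these indices. W.h.p., for all $p\in\mathcal P_n$ and all $I\in\mathcal D\cup\mathcal D_J$,
$$|\sqrt{N_I}-\sqrt{n|I|}|\le K\sqrt L,\qquad\sqrt{N_I}\,|\bar f_I-f_I|\le K\omega_p(I)\sqrt L.$$

For $I\in\mathcal D$, put $\nu_I=(N_{I'}N_{I''}/N_I)^{1/2}$, with $0/0=0$, and $b_I=\nu_I(\bar f_{I'}-\bar f_{I''})$. On the positive quadrant, the function $xy/\sqrt{x^2+y^2}$ is 1-Lipschitz in each variable and is at most $\min(x,y)$. Thus $|\nu_I-\sqrt{n|I|}/2|\le K\sqrt L$, and
$$|b_I-\sqrt{n|I|}\,c_I|\le K\omega_p(I)\sqrt L.$$

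The functions
$$\eta_I=\sqrt n\,\nu_I\{\mathbf 1_{I'}(T_\iota)/N_{I'}-\mathbf 1_{I''}(T_\iota)/N_{I''}\},\qquad\nu_I>0,$$
are orthonormal under $\mathsf P^\#$. They give the expansion
$$\phi_p(Z_\iota)-\mathsf E^\#\phi_p(Z_\iota)=n^{-1/2}\sum_{\nu_I>0}b_I\eta_I+r^\#,\qquad n\,\mathsf E^\#(r^\#)^2\le\sum_{\mathcal D_J}N_I\,\omega_p(I)^2\le KL^2.$$

*Step 3: coupling.* Fix data satisfying the bounds above. Let $\mathbb G^\#$ be isonormal on the $L^2$ space of $(\iota,Z^\#)$, and realize $\mathbb W^\beta(p)=\mathbb G^\#(\phi_p^\beta-\mathsf E^\#\phi_p^\beta)$.

Define an isonormal process on $L^2(P)$ as follows. Its Haar coordinate $\xi_I$ is $\mathbb G^\#(\eta_I)$ when $\nu_I>0$. Its remaining coordinates in an orthonormal basis are new independent standard normal variables. Let $\mathbb W'$ be the resulting copy of $\mathbb W$. By (A.8), (A.9), Step 2 and Lemma A.3,
$$n\,\mathsf E^\#\{\mathbb W^\beta(p)-\mathbb W'(p)\}^2\le KL^2+KL\sum_{\mathcal D}\omega_p(I)^2\le KL^3,\qquad p\in\mathcal P_n.$$
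This proves (i) on the grid, and Lemma A.1(b) extends it to $(0,1]$.

The differences are Gaussian. A union bound and Lemma A.1(c) therefore give $\sup_p\sqrt n|\mathbb W^\beta(p)-\mathbb W'(p)|\le KL^2$ with conditional probability at least $1-Kn^{-2}$. Apply Theorem 2.2 to the copula $C_n^\beta$, and glue the two couplings along $\mathbb W^\beta$, which takes values in a Polish space. Finally, $\theta^\beta=\widehat\theta_{n,n}$, and Proposition 2.1 gives $|\widehat\theta_{n,n}-\widehat\theta_{m,n}|\le1/m+5/n$. This proves (ii) with $\mathbb Z'=\mathbb W'/d$. ∎

**Proof of Corollary 3.2.** Let $\Gamma$ be the maximum of $|\mathbb W(p)|/\max\{\sigma(p),\ell/\sqrt n\}$ over $\mathcal P_n$ and one maximizer of $\sigma$. Denote its distribution function by $\Psi$. W.h.p., $\Gamma\le K\sqrt L$.

Put $\delta=K(n/m+L^2)/\ell$ and $\kappa=Kn^{-2}$. We use the inequality
$$|x/y-x'/y'|\le\{|x-x'|+|x'/y'|\,|y-y'|\}/y,\qquad y,y'>0.$$
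With Theorem 2.2, Theorem 3.1(i) and Lemma A.1, it shows that $\sup_p|\mathbb Z_{m,n}(p)|/\widehat s(p)$ is within $\delta$ of $\Gamma$ with probability at least $1-\kappa$. On the event of Theorem 3.1, the same holds conditionally for the bootstrap supremum and a copy of $\Gamma$.

We may assume that $\delta\le z/4$ and $\kappa<\min(\alpha,1-\alpha)$, since otherwise the assertion is trivial for large $K_\alpha$. Put $q_\pm=\max\{z,\Psi^{-1}(1-\alpha\pm\kappa)\}$. With probability at least $1-\kappa$, we have $q_--\delta\le\max(c^\#,z)\le q_++\delta$. The coverage probability therefore lies between
$$\Psi(q_--2\delta)-2\kappa\quad\text{and}\quad\Psi(q_++2\delta)+2\kappa.$$

Nazarov's inequality [6] states that the maximum of $N$ centered jointly Gaussian variables with standard deviations at least $s>0$ falls in an interval of length $h$ with probability at most $h(\sqrt{2\log N}+2)/s$. The coordinates of $\Gamma$ with standard deviation below $z/(2\sqrt{6L})$ are all at most $z/2$ in absolute value w.h.p. Applying the inequality to the other coordinates and their negatives gives
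$$\Psi(t+h)-\Psi(t)\le K_\alpha(hL+n^{-2}),\qquad t\ge z/2,\ h>0.$$
The lower bound on coverage now follows from $\Psi(q_-)\ge1-\alpha-\kappa$.

If $\sqrt n\max_p\sigma(p)\ge\ell$, one coordinate has variance one, so $\Psi(z)\le1-\alpha$. Then $q_+=\Psi^{-1}(1-\alpha+\kappa)$, and $\Psi(q_+-\delta)\le1-\alpha+\kappa$. The upper bound follows. ∎

### A.5. Sharpness of the degree conditions

**Proof of Theorem 4.1.** In case (i), set $p=1$. In both cases, Lemma A.2 gives
$$\sqrt{n/p}\,\{\widehat\theta_n(p)-\theta(p)\}=S_n(p)/\sqrt{np}+o_{\mathsf P}(1).$$
By Lindeberg's theorem, the right side converges to a centered normal law with variance $\lim\sigma^2(p)/p$, provided this limit exists.

*The constants in case (ii).* Put $g^{(j)}(x)=\mathsf E(1-x\zeta_j)_+$ for $x>0$, extended continuously to $x=0$. Assumption 1 gives $g_p(px)\to g^{(1)}(x)$ locally uniformly on $(0,\infty)$, and similarly for the second margin. Hence $\phi_p(px,py)$ converges uniformly to
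$$\phi(x,y)=(1-x)_+(1-y)_+-\int_{x\wedge1}^1g^{(1)}-\int_{y\wedge1}^1g^{(2)}.$$
We have $(\mathsf E\phi_p)^2\le4p^2$. Splitting $\mathsf E\phi_p^2$ over $\{U\le p\}$ and $\{V\le p<U\}$ and using dominated convergence, we obtain
$$\frac{\sigma^2(p)}p\to\int_0^1\mathsf E\phi(x,x\zeta_1)^2\,dx+\int_0^1\mathsf E\big[\phi(y\zeta_2,y)^2\mathbf 1\{y\zeta_2>1\}\big]\,dy=:\frac{\tau^2}9.$$
Conditioning on $U$ also gives $C(t,yt)/t\to\mathsf E\min(1,y/\zeta_1)$ for $y>0$. The left side is at most $y$, so $\mathsf P(\zeta_1=0)=0$. Taking $y=1$ gives $\lambda=\mathsf E\min(1,1/\zeta_1)$. Thus $\lambda>0$ implies $b>0$.

*Reduction.* If $c=0$, Proposition 2.1 completes the proof. If $c>0$, then $m/n\to0$. Since $d(1)=1/12$ and $d(p)\sim p/3$ as $p\downarrow0$, it remains to prove that, in probability,
$$m\{\widehat\theta_{m,n}(p)-\widehat\theta_n(p)\}\to\begin{cases}-\rho_S/6&\text{in case (i)},\\-b&\text{in case (ii)}.\end{cases} \tag{A.10}$$

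Let $e=h_{m,p}-h_p$, and let $\mu_n$ be the signed measure with mass $(m/n)e(i/n)$ at $i/(np)$, $i=1,\dots,n$. The function $e$ is bounded by 1 and has total variation at most 2. Its Riemann sums, and those of $|e|$, therefore differ from the corresponding integrals by $O(1/n)$. By (A.3), $\mu_n$ has bounded total variation and total mass $o(1)$.

In case (i), direct calculation gives
$$mp\,e(u)=\frac m{m+1}\{u-(\lceil mu\rceil-mu)\}. \tag{A.11}$$
Hence $|me|\le1$, and $\mu_n$ converges weakly to $(x-1/2)\,dx$ on $[0,1]$.

In case (ii), fix $x<1$. For $u\le px$, formula (A.11) holds with the extra term $mp\,\mathsf E(\beta_{\lceil mu\rceil}/p-1)_+$. By (A.2), this term is at most
$$mp\int_1^\infty \exp\{-mp(\sqrt y-\sqrt x)^2\}\,dy=o(1).$$
Thus $\mu_n[0,x]\to-x/2$ and $\limsup|\mu_n|[0,x]\le x$. For $y>1$, (A.2) gives $0\le e(py)\le\exp\{-mp(\sqrt y-1)^2\}$, so $|\mu_n|(y,\infty)\to0$. By the Helly–Bray theorem, for bounded continuous $g$,
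$$\int g\,d\mu_n\to\frac12\Big\{g(1)-\int_0^1g\Big\}. \tag{A.12}$$
The same estimates show that $h_{m,p}(px)\to(1-x)_+$ for $x>0$, $x\ne1$. By monotonicity, $\|e\|_\infty\to0$.

In both cases, the left side of (A.10) equals
$$\frac mn\sum_i\{e(\widehat U_i)h_{m,p}(\widehat V_i)+h_p(\widehat U_i)e(\widehat V_i)\}.$$
By (A.5) and $\|e\|_\infty\to0$, we may replace $h_{m,p}(\widehat V_i)$ by $h_p(V_i)$, and $h_p(\widehat U_i)$ by $h_p(U_i)$, at a cost $o_{\mathsf P}(1)$. The two resulting sums are symmetric, so we treat the first. Given $U_1,\dots,U_n$, its variance is at most $K(m/n)\|e\|_\infty\to0$. Its conditional mean is
$$\frac mn\sum_ie(i/n)\,g_p(U_{(i)}), \tag{A.13}$$
where $U_{(i)}$ denotes the $i$th order statistic.

*Case (i).* Approximate $g_1$ in $L^1[0,1]$ by a continuous function. Since $|me|\le1$, the law of large numbers bounds the resulting change in (A.13) by the $L^1$ distance plus $o_{\mathsf P}(1)$. Also $\max_i|U_{(i)}-i/n|\to0$ in probability. Therefore (A.13) tends in probability to
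$$\int_0^1(x-\tfrac12)g_1(x)\,dx=\mathsf E\{(U-\tfrac12)(1-V)\}=-\rho_S/12.$$

*Case (ii).* Since $np\to\infty$, we have $\max_{i\le2np}|U_{(i)}-i/n|/p\to0$ in probability. Combine this with the locally uniform convergence of $g_p(p\,\cdot)$ and the bounds on $|\mu_n|$ near zero and beyond one. It follows that (A.13) equals $\int g^{(1)}d\mu_n+o_{\mathsf P}(1)$. For $\zeta\in[0,\infty]$,
$$\int_0^1(1-x\zeta)_+\,dx-(1-\zeta)_+=\tfrac12\min(\zeta,1/\zeta).$$
By (A.12), the limit of (A.13) is thus $-\frac14\mathsf E\min(\zeta_1,1/\zeta_1)$.

Adding the symmetric term proves (A.10) in both cases. ∎
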